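# Attainable Limit Points of Multitask Learning over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian regularization takes a multitask network from the non-cooperative solution to the single-task solution as its strength grows. This paper determines where the agents can be in the intermediate modes. For any family of strongly convex costs, the points at which an agent can settle form, up to closure, the smallest closed convex set that is invariant under the gradient flows of the costs. When only the tasks and a bound $\kappa$ on the condition numbers are known, this set has an exact variational description. For two tasks, its curved boundary is made of logarithmic spirals. As a result, in dimension two or more and for every $\kappa>1$, cooperation can push an agent past its own task, directly away from the only other task in the network. The single-task solution can pass a task only when $\kappa>3+2\sqrt2$. On a given graph, the exact threshold on $\kappa$ is set by the longest simple path. With $N$ agents of comparable curvature, the largest overshoot falls short of its limit by an amount of exact order $1/\log N$.

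**Index Terms:** Multitask inference, diffusion strategy, graph Laplacian regularization, limit point, invariant set, condition number.

## I. Introduction

In single-task distributed learning, the agents minimize the sum of their costs and end with a common model [3]. In multitask learning each agent keeps its own model, and neighboring models are coupled, often through a graph Laplacian penalty [1], [2], [4]–[6]. Nassif, Vlaski, Richard and Sayed [1] analyzed this formulation for general strongly convex costs. They proved that a diffusion strategy settles near the minimizer of the regularized cost. The regularization strength $\eta$ moves this point from the individual minimizers, or *tasks*, at $\eta=0$ to the single-task solution as $\eta\to\infty$. They also observed that, for unequal Hessians, its graph frequency content need not decrease along the way.

This raises the question of where an agent can end up, and whether the intermediate modes lie between the two ends at all. For scalar quadratic costs, every agent obtains a convex combination of the tasks [7]. For vector parameters, the sharp results concern the single-task end. Kuwaranancharoen and Sundaram [8] studied the location of the minimizer of a sum of two strongly convex functions. Hendrickx and Rabbat [9] enclosed such minimizers in balls whose radius grows like the square root of the condition number. Zamani, Glineur and Hendrickx [10] characterized the possible minimizers of a sum exactly. For finite $\eta$, [1, Lemma 1] gives an implicit expression for the solution, but we know of no description of the points that can occur.

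We give such a description, both for the regularized problem and for the fixed point of the diffusion strategy. The set can be much larger than the set of all weighted single-task solutions. We compute it in closed form for two tasks, and determine how the topology and the size of the network limit the overshoot.

Several classical ideas enter the proofs. The outer inclusion in Theorem 1 is a discrete form of Weinberger's maximum principle [11], and Theorem 2 uses Hutchinson's set contraction [12]. The rotation of vectors by positive definite matrices and their products was studied in [13], [14]. Optimizing over switching signals is standard for switched systems [15]. We also use the path expansion of a block inverse [16], random evolutions [17], and the sector inequality of Liskevich and Perelmuter [18].

**Notation.** Norms are Euclidean, and $\angle(x,y)$ is the angle between two nonzero vectors. The support function of a set $\mathcal C$ is $\sigma_{\mathcal C}(\nu)=\sup_{x\in\mathcal C}\nu^\top x$. A vector $\nu$ is an outward normal at $x\in\mathcal C$ if $\nu^\top x=\sigma_{\mathcal C}(\nu)$. The closed convex hull is $\overline{\mathrm{conv}}$, and $\otimes$ is the Kronecker product.

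## II. Multitask Inference and Its Limit Points

### A. Problem statement and adaptive strategy

Consider a connected graph with $N\ge1$ agents, symmetric weights $a_{k\ell}$ that are positive on the edges and zero elsewhere, and Laplacian $L$. Agent $k$ has a cost $J_k:\mathbb R^M\to\mathbb R$ with minimizer $w_k^o$.

**Assumption 1** (Strong convexity). Every cost $f$ is twice continuously differentiable, and $\lambda_{\min}I\le\nabla^2f\le\lambda_{\max}I$ for some positive constants that may depend on $f$.

This assumption holds throughout. A cost has *condition number at most $\kappa$* if one can take $\lambda_{\max}/\lambda_{\min}\le\kappa$. It is *normalized* if $I\le\nabla^2f\le\kappa I$.

As in [1], the network minimizes

$$\sum_{k=1}^NJ_k(w_k)+\frac\eta2\sum_{k<\ell}a_{k\ell}\|w_k-w_\ell\|^2.\tag{1}$$

The *limit points* $w^o_{k,\eta}$ of the agents form the unique solution of

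$$\nabla J_k(w_k)+\eta\sum_\ell a_{k\ell}(w_k-w_\ell)=0,\qquad k=1,\dots,N.\tag{2}$$

Without gradient noise, the strategy of [1] is

$$\psi_{k,i}=w_{k,i-1}-\mu\nabla J_k(w_{k,i-1}),\qquad w_{k,i}=\sum_\ell c_{k\ell}\psi_{\ell,i},\tag{3}$$

where the matrix $[c_{k\ell}]=I-\mu\eta L$ is required to be nonnegative. We write $w_{k,\infty}$ and $\psi_{k,\infty}$ for its fixed point. Under the noise assumptions of [1, Theorem 2], the stochastic version of (3) has steady-state mean-square distance $O(\mu)$ from $w^o_{k,\eta}$.

Let $\mathcal F$ be a nonempty family of costs. Its *attainable set* $\mathcal R(\mathcal F)$ is the closure of the set of all points $w^o_{k,\eta}$, over all graphs, weights and $\eta\ge0$, and all assignments of costs from $\mathcal F$ to the agents. Several agents may have the same cost.

An important case has just two tasks, which we place at $\pm Ru$ with $R>0$ and $\|u\|=1$. The *overshoot* of a point $w$ is then $|u^\top w|/R-1$. It is positive when the projection of $w$ on the line through the tasks falls outside the segment that joins them.

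### B. Summary of main results

Start from any task and allow two operations: train a model on one of the costs for some time, or average models already obtained. Theorem 1 shows that a network at equilibrium can approximate everything these operations produce, and nothing else. Theorem 2 is the corresponding statement for (3) at a finite step-size.

Theorem 3 computes the attainable set when only the tasks and $\kappa$ are known. For two tasks and $M\ge2$, the supremum of the overshoot is

$$\omega(\kappa)=\frac{\kappa-1}{2\sqrt\kappa}\exp\left(-\frac{\pi\sqrt\kappa}{\kappa-1}\right).\tag{4}$$

Theorem 4 identifies the graphs on which an overshoot is possible. Theorem 5 gives the rate at which (4) is approached as the network grows.

### C. Turning angle and the single-task limit

Fix $\kappa>1$ and define $\alpha\in(0,\pi/2)$ by

$$\sin\alpha=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\qquad\tan\alpha=\frac{\kappa-1}{2\sqrt\kappa}.$$

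The following fact is classical; see [13].

**Lemma 1** (Turning angle). *For nonzero $y$ and $v$, there is a positive definite matrix $H$ of condition number at most $\kappa$ with $Hy=v$ if and only if $\angle(y,v)\le\alpha$.*

*Proof.* These matrices are the positive multiples of $I+E$, with $E$ symmetric and $\|E\|\le\sin\alpha$. Taking multiples of reflections for $E$ shows that $y+Ey$ fills the ball of center $y$ and radius $\|y\|\sin\alpha$. The rays from the origin that meet this ball are those within angle $\alpha$ of $y$. ∎

If $f$ has minimizer $\theta$ and condition number at most $\kappa$, integrating its Hessian along a segment gives

$$\nabla f(x)=H(x-\theta)\tag{5}$$

for a matrix $H$ of this kind, depending on $x$.

For later comparison, consider the single-task solution $w^\star$ for two tasks, in the spirit of [8], [10]. Group the costs by task and apply (5) to each group. By Lemma 1, the possible solutions other than the tasks are the points with $\angle(w^\star+Ru,\,Ru-w^\star)\le2\alpha$. In each plane through the tasks, this region is bounded by two circular arcs of radius $R/\sin2\alpha$. For $M\ge2$, the largest single-task overshoot is therefore

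$$\omega^\star(\kappa)=\begin{cases}0,&\kappa\le3+2\sqrt2,\\ 1/\sin2\alpha-1,&\kappa>3+2\sqrt2.\end{cases}\tag{6}$$

## III. Attainable Limit Points

### A. Prescribed costs

A closed convex set $\mathcal C$ is *invariant* for $\mathcal F$ if no trajectory of $\dot x=-\nabla f(x)$, $f\in\mathcal F$, leaves it. By Nagumo's theorem [19], this is equivalent to

$$\nu^\top\nabla f(x)\ge0\quad\text{for all }f\in\mathcal F,\ x\in\mathcal C\text{ and outward normals }\nu\text{ at }x.\tag{7}$$

**Theorem 1** (Attainable set). *The set $\mathcal R(\mathcal F)$ is the smallest nonempty closed convex set that is invariant for $\mathcal F$. It is unchanged if $\eta$ is fixed at any positive value and the graphs are restricted to trees with unit weights.*

*Proof.* See Appendix A. ∎

For $M=1$, the set is the smallest closed interval containing the tasks. In general it contains the Pareto solutions, that is, the minimizers of weighted sums of the costs, since these arise as $\eta\to\infty$.

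The outer inclusion uses only the nonnegativity of the coefficients in (2). Directed graphs therefore produce no additional points, and neither do differentiable penalties that increase with $\|w_k-w_\ell\|^2$.

We next consider strategy (3) itself. Let $\mathcal R_\mu(\mathcal F)$ be the closure of the set of all points $w_{k,\infty}$ obtainable at step-size $\mu$.

**Theorem 2** (Attainable fixed points). *Let $\mathcal F$ be a family of normalized costs with a bounded set of tasks, and let $0<\mu<2/\kappa$. Then $\mathcal R_\mu(\mathcal F)$ is the smallest nonempty closed convex set mapped into itself by all the steps $x\mapsto x-\mu\nabla f(x)$, $f\in\mathcal F$. It is compact, is nondecreasing in $\mu$, and contains $\mathcal R(\mathcal F)$. For $\mu\le1/\kappa$ it lies within distance $\mu\kappa G/2$ of $\mathcal R(\mathcal F)$, where*

$$G=\sup\{\|\nabla f(x)\|:f\in\mathcal F,\ x\in\mathcal R(\mathcal F)\}.$$

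*Proof.* See Appendix B. ∎

### B. Prescribed tasks and condition number

For a nonempty compact set $\Theta$, let $\mathcal R(\Theta,\kappa)$ be the attainable set of all costs with minimizer in $\Theta$ and condition number at most $\kappa$. Call a Lipschitz curve $y:[0,T]\to\mathbb R^M$ *admissible* if it first reaches the origin at time $T$ and

$$-y^\top\dot y\ge\|y\|\,\|\dot y\|\cos\alpha\quad\text{almost everywhere}.\tag{8}$$

Such a curve always heads within angle $\alpha$ of the direction to the origin.

**Theorem 3** (Support function). *(a) For every $\nu\ne0$,*

$$\sigma_{\mathcal R(\Theta,\kappa)}(\nu)=\sup\left\{\int_0^T\sigma_\Theta(-\dot y)\,dt:\ y\text{ admissible},\ y(0)=\nu\right\}.\tag{9}$$

*(b) Let $M\ge2$ and $\Theta=\{\pm Ru\}$. If $\|\nu\|=1$ and $|u^\top\nu|=\sin\vartheta$ with $\vartheta\in[0,\pi/2]$, then*

$$\boxed{\ \sigma_{\mathcal R(\Theta,\kappa)}(\nu)=R\left(\sin\vartheta+\tan\alpha\;e^{-\vartheta\cot\alpha}\right)\ }\tag{10}$$

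*Proof.* See Appendix C. ∎

An admissible curve has length at most $\|\nu\|/\cos\alpha$. If the tasks lie in a ball of radius $R$, it follows from (9) that every agent of every network lies in the concentric ball of radius

$$R/\cos\alpha=R\,\frac{\kappa+1}{2\sqrt\kappa}.\tag{11}$$

Differentiating (10) gives the boundary of the two-task set, which is a solid of revolution. Its profile starts at height $R\tan\alpha$ above the midpoint of the tasks. On each side it follows a quarter turn of a logarithmic spiral centered at the nearer task, and it ends in a flat cap. The centers of the caps are $\pm(1+\omega(\kappa))Ru$, which gives (4).

### C. Influence of the topology

Now fix the edges of the graph, leaving the weights free. Let $p_k$ be the largest number of vertices on a simple path that starts at agent $k$. Suppose the task of one agent $j$ moves by $\delta\neq0$, so that $J_j(w)$ becomes $J_j(w-\delta)$. Let $\Delta_k$ be the resulting change in $w^o_{k,\eta}$.

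**Theorem 4** (Longest-path threshold). *Let $M\ge2$ and $\eta>0$. The inequality $\delta^\top\Delta_k\ge0$ holds for all $j$, all $\delta$, all positive edge weights and all costs of condition number at most $\kappa$ if and only if $p_k\alpha\le\pi/2$.*

*Consequently, for $N\ge2$, agent $k$ has positive overshoot for some weights and some such costs with two tasks if and only if*

$$\kappa>\frac{1+\sin(\pi/(2p_k))}{1-\sin(\pi/(2p_k))}.\tag{12}$$

*Proof.* See Appendix D. ∎

The threshold is $3+2\sqrt2$ at the center of a star and $3$ at its leaves when there are at least two. For long paths it is $1+\pi/p_k+O(p_k^{-2})$. Deciding whether a given agent can overshoot is NP-hard, because it includes deciding whether a Hamiltonian path starts there.

### D. Influence of the network size

Multiplying a cost by a large constant makes one agent act like many. We therefore count agents under the normalization $I\le\nabla^2J_k\le\kappa I$. Let $\omega_N(\kappa)$ be the supremum of the two-task overshoot over such networks with at most $N$ agents.

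**Theorem 5** (Logarithmic rate). *Let $N\ge2$. The constants $c,C>0$ below do not depend on $N$.*

*(a) If $\mathcal F$ is a family of normalized quadratic costs with a bounded set of tasks, then every point of $\mathcal R(\mathcal F)$ is within $C/\log N$ of a limit point of a weighted tree with at most $N$ agents.*

*(b) For $M\ge2$ and general normalized costs,*

$$\omega(\kappa)-\frac C{\log N}\le\omega_N(\kappa)\le\omega(\kappa)-\frac c{\log N}.\tag{13}$$

*Proof.* See Appendix E. ∎

The upper bound comes from the symmetry of the weights. To approach the spiral, a random walk on the graph must meet Hessians whose orientation is matched to the elapsed time. The position of a symmetric walk on $N$ vertices cannot determine that time to relative accuracy better than order $1/\sqrt{\log N}$.

## IV. Illustrative Examples

The table evaluates (4) and (6). The unit is half the distance between the tasks.

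| $\kappa$ | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| Single-task overshoot $\omega^\star$ | 0 | 0 | 0.042 | 0.408 | 1.576 |
| Multitask overshoot $\omega$ | 0.004 | 0.092 | 0.410 | 1.247 | 3.604 |

For prescribed costs, even two agents can settle far from every Pareto solution. Let $M=3$, $s\ge2$, and

$$\Sigma=\mathrm{diag}\{s,2,1\},\qquad E=\frac12\begin{pmatrix}0&1&-1\\1&0&0\\-1&0&0\end{pmatrix}.$$

Take quadratic costs with tasks $w_1^o=0$ and $w_2^o=(0,2,1)^\top$, and with inverse Hessians

$$H_1^{-1}=\tfrac12\Sigma(I+E)\Sigma,\qquad H_2^{-1}=\tfrac12\Sigma(I-E)\Sigma.$$

Their condition numbers are below $6s^2$. Since $H_1w_2^o=H_2w_2^o$, the Pareto solutions form exactly the segment between the tasks. For $\eta a_{12}=1/2$, however, (2) gives

$$w^o_{1,\eta}=\left(\tfrac s{12},\tfrac23,\tfrac16\right)^\top,\qquad w^o_{2,\eta}=\left(\tfrac s{12},\tfrac43,\tfrac56\right)^\top.$$

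Both agents lie on the segment at $\eta=0$ and return to it as $\eta\to\infty$. In between, both move a distance of order $\sqrt\kappa$ from it, the largest order that (11) permits.

## V. Conclusion

The attainable set of Laplacian-regularized learning is generated from the tasks by gradient flows and averaging. With vector parameters and unequal Hessians, it need not lie between the non-cooperative and single-task solutions. For two tasks we found the set itself, the graphs on which overshoot occurs, and the rate at which the worst case is approached. We have not determined the attainable set of a single fixed graph, or the rate in Theorem 5(a) for a prescribed nonquadratic family.

## Appendix A: Proof of Theorem 1

*Outer inclusion.* Let $\mathcal C$ be a nonempty closed convex set satisfying (7), and let $\{w_\ell\}$ solve (2). Let $x_\ell$ be the projection of $w_\ell$ on $\mathcal C$. Choose $k$ maximizing $\|w_k-x_k\|$ and put $\nu=w_k-x_k$, an outward normal at $x_k$. For every $\ell$,

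$$\nu^\top(w_\ell-x_k)\le\nu^\top(w_\ell-x_\ell)\le\|\nu\|^2,$$

so $\nu^\top(w_k-w_\ell)\ge0$. By (2), strong convexity and (7),

$$0\ge\nu^\top\nabla J_k(w_k)\ge\nu^\top\nabla J_k(x_k)+\lambda_{\min}\|\nu\|^2\ge\lambda_{\min}\|\nu\|^2.$$

Hence $\nu=0$, and $\mathcal R(\mathcal F)\subseteq\mathcal C$.

*Construction.* Fix $\eta>0$. Let $\mathcal T\subseteq\mathcal R(\mathcal F)$ be the closure of the set of limit points at the roots of unit-weight trees. It suffices to show that $\mathcal T$ is convex and satisfies (7).

For a rooted tree, let $F(x)$ be the minimum of (1) with the root held at $x$. This function is strongly convex with some modulus $m>0$, and its minimizer $y$ is the limit point of the root. Its Moreau envelope

$$\widetilde F(x)=\min_z\left\{F(z)+\tfrac\eta2\|x-z\|^2\right\}$$

is differentiable, has minimizer $y$, and is strongly convex with modulus $m'=m\eta/(m+\eta)$. The minimizing $z$ satisfies $\|z-y\|\le\eta\|x-y\|/(m+\eta)$, and $\nabla\widetilde F(x)=\eta(x-z)$. Therefore

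$$\|\nabla\widetilde F(x)-\eta(x-y)\|\le\frac{\eta^2}{m+\eta}\|x-y\|.\tag{14}$$

If a new root with cost $f$ is joined to the roots of trees with functions $F_1,\dots,F_n$, the new tree has function $f+\sum_j\widetilde F_j$.

Apply this first to $n$ copies of one tree. The new modulus is at least $nm'$, and the new minimizer is within $\|\nabla f(y)\|/(nm')$ of $y$. Thus every point of $\mathcal T$ is a limit of root values of trees whose moduli tend to infinity.

Now take $y_1,\dots,y_n\in\mathcal T$ with mean $\bar y$. Choose such a sequence of trees for each $y_j$, and join them to a new root with cost $f\in\mathcal F$. By (14), the gradients of the resulting functions converge pointwise to $\nabla f(x)+n\eta(x-\bar y)$. Their moduli are at least that of $f$, so their minimizers converge to the point $x_n$ defined by

$$\nabla f(x_n)=n\eta(\bar y-x_n).\tag{15}$$

Hence $x_n\in\mathcal T$. Moreover, $\|x_n-\bar y\|\le\|\nabla f(\bar y)\|/(n\eta)$.

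Let half of the $y_j$ equal $y$ and half equal $y'$, and let $n\to\infty$. This shows that the closed set $\mathcal T$ contains midpoints, so it is convex. Finally, let all the $y_j$ equal $x$, and let $\nu$ be an outward normal at $x$. Then (15) gives $\nu^\top\nabla f(x_n)\ge0$, and $n\to\infty$ gives (7). ∎

## Appendix B: Proof of Theorem 2

Each map $T_f(x)=x-\mu\nabla f(x)$ fixes the task of $f$ and has Lipschitz constant at most $\gamma=\max\{|1-\mu|,|1-\mu\kappa|\}<1$. Since the tasks are bounded,

$$\Psi_\mu(\mathcal C)=\overline{\mathrm{conv}}\bigcup_{f\in\mathcal F}T_f(\mathcal C)$$

defines a contraction on the nonempty compact convex sets with the Hausdorff metric. Let $\mathcal K_\mu$ be its fixed point. Iterating from a singleton shows that $\mathcal K_\mu$ lies in every nonempty closed convex set preserved by all the $T_f$. We show that $\mathcal R_\mu(\mathcal F)=\mathcal K_\mu$.

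Recursion (3) is a $\gamma$-contraction in the norm $\max_k\|w_k\|$. If all agents start in $\mathcal K_\mu$, they remain there. Thus all the $w_{k,\infty}$ and $\psi_{k,\infty}$ lie in $\mathcal K_\mu$.

Conversely, let $\mathcal S$ be the set of values $\psi_{k,\infty}$ at agents with $c_{kk}>0$. Consider a finite convex combination $x=\sum_sr_s\psi^{(s)}$ of such values, with $r_s>0$. Take $n$ copies of the network realizing each $\psi^{(s)}$. Join the corresponding agent in each copy to a new agent with cost $f$, using the combination weight $(1-1/n)r_s/n$.

For large $n$ all weights are nonnegative, and the new agent has self-weight $1/n$. The fixed-point equation of each copy changes by $O(1/n)$, so its solution also changes by $O(1/n)$. At the new agent, therefore, $w_\infty\to x$ and $\psi_\infty\to T_f(x)$. It follows that $\overline{\mathrm{conv}}\,\mathcal S$ is contained in $\mathcal R_\mu(\mathcal F)$ and is preserved by all the $T_f$. Hence it contains $\mathcal K_\mu$.

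By convexity, $\mathcal K_\mu$ is preserved by all shorter gradient steps, which proves monotonicity in $\mu$. It also satisfies (7), so it contains $\mathcal R(\mathcal F)$.

Finally, let $\mu\le1/\kappa$, so that $\gamma=1-\mu$. For $x\in\mathcal R(\mathcal F)$, the point $T_f(x)$ is within $\kappa G\mu^2/2$ of the gradient trajectory from $x$ at time $\mu$. The largest distance $d$ from a point of $\mathcal K_\mu$ to the convex set $\mathcal R(\mathcal F)$ therefore satisfies $d\le(1-\mu)d+\kappa G\mu^2/2$. ∎

## Appendix C: Proof of Theorem 3

*Part (a).* Write $\mathcal R=\mathcal R(\Theta,\kappa)$. By (5), condition (7) holds for the whole family if and only if it holds for its quadratic members. Their flows are the affine maps $\phi(x)=\theta+e^{-tH}(x-\theta)$. By Theorem 1, $\mathcal R$ is therefore the closed convex hull of the points

$$x=\phi_1\circ\cdots\circ\phi_r(\theta_{r+1}),\qquad\theta_{r+1}\in\Theta.$$

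For such a point, put $y_0=\nu$ and $y_j=e^{-t_jH_j}y_{j-1}$. Then

$$\nu^\top x=\sum_{j=1}^r(y_{j-1}-y_j)^\top\theta_j+y_r^\top\theta_{r+1}.$$

Concatenate the arcs $t\mapsto e^{-tH_j}y_{j-1}$ and the segment from $y_r$ to the origin. This curve is admissible by Lemma 1, and the last expression is at most $\int\sigma_\Theta(-\dot y)\,dt$. This proves one inequality in (9), and shows that $\mathcal R$ is bounded.

Conversely, let $y$ be admissible. Consider a time $t$ at which $y$ and $\sigma_{\mathcal R}\circ y$ are differentiable and (8) holds. Let $x\in\mathcal R$ maximize $y(t)^\top x$. The nonnegative function $s\mapsto\sigma_{\mathcal R}(y(s))-x^\top y(s)$ vanishes at $t$, so $\frac d{dt}\sigma_{\mathcal R}(y)=x^\top\dot y$.

If $\dot y\ne0$, Lemma 1 gives $-\dot y=Hy$ for some $H$ of condition number at most $\kappa$. Since $y$ is an outward normal at $x$, (7) gives $y^\top H(x-\theta)\ge0$ for all $\theta\in\Theta$. Thus

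$$-\frac d{dt}\sigma_{\mathcal R}(y)\ge\sigma_\Theta(-\dot y).$$

This also holds when $\dot y=0$. Integration proves (9).

*Part (b), upper bound.* Take $R=1$, so that $\sigma_\Theta(v)=|u^\top v|$. Along a curve satisfying (8), write $\rho=\|y\|$ and $|u^\top y|=\rho\sin\vartheta$, with $\vartheta\in[0,\pi/2]$. These functions are locally Lipschitz while $y\neq0$. Put $v_1=-\dot\rho$ and $v_2=-\rho\dot\vartheta$. By (8), $|v_2|\le v_1\tan\alpha$. Define

$$W=\rho\left(\sin\vartheta+\tan\alpha\;e^{-\vartheta\cot\alpha}\right).$$

Almost everywhere, $-\dot W=A+B$ and $|A|=|u^\top\dot y|$, where

$$A=v_1\sin\vartheta+v_2\cos\vartheta,\qquad B=e^{-\vartheta\cot\alpha}(v_1\tan\alpha-v_2)\ge0.\tag{16}$$

We claim that $B+2A\ge0$. This expression is affine in $v_2$ and is nonnegative at $v_2=v_1\tan\alpha$. At $v_2=-v_1\tan\alpha$ it equals

$$2v_1\left(\tan\alpha\;e^{-\vartheta\cot\alpha}+\sin\vartheta-\tan\alpha\cos\vartheta\right).$$

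This is nonnegative because $\tan\alpha\,e^{-\vartheta\cot\alpha}\ge(\tan\alpha-\vartheta)\cos\vartheta$ and $\vartheta\cos\vartheta\le\sin\vartheta$. Consequently,

$$-\dot W-|u^\top\dot y|=A+B-|A|\ge0.\tag{17}$$

Since $W\to0$ at the origin, integration gives the upper bound in (10).

*Part (b), lower bound.* Work in a plane containing $u$ and $\nu$, and let $\vartheta_0$ be the initial angle. Follow the spiral $v_2=v_1\tan\alpha$ until $\vartheta=0$. This contributes $\sin\vartheta_0$ to (9) and ends at radius $\rho_0=e^{-\vartheta_0\cot\alpha}$.

Then alternate between the spirals $v_2=\pm v_1\tan\alpha$, keeping $0\le\vartheta\le\epsilon$. The remaining curve has length $\rho_0/\cos\alpha$. For small $\epsilon$, it satisfies $|u^\top\dot y|\ge\|\dot y\|\sin(\alpha-\epsilon)$. Letting $\epsilon\to0$ proves (10). ∎

## Appendix D: Proof of Theorem 4

Subtract equations (2) before and after the translation, and integrate the Hessians along segments. This gives

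$$\Delta_k=[Q^{-1}]_{kj}H_j\delta,\qquad Q=\mathrm{diag}\{H_1,\dots,H_N\}+\eta L\otimes I,$$

where $\lambda_\ell I\le H_\ell\le\kappa\lambda_\ell I$ for some $\lambda_\ell>0$.

For a set $U$ of agents, let $\Gamma^U$ be the inverse of the principal block submatrix of $Q$ on $U$. For distinct $k,j\in U$, block inversion gives

$$\Gamma^U_{kj}=\Gamma^U_{kk}\sum_{\ell\in U\setminus\{k\}}\eta a_{k\ell}\,\Gamma^{U\setminus\{k\}}_{\ell j}.$$

Iterating this identity, we obtain a sum over the simple paths $k=k_1,\dots,k_r=j$:

$$\Delta_k=\sum\Big(\prod_{i<r}\eta a_{k_ik_{i+1}}\Big)P_1\cdots P_rH_j\delta.\tag{18}$$

Here $P_i=\Gamma^{U_i}_{k_ik_i}$, and $U_i$ consists of all agents except $k_1,\dots,k_{i-1}$.

*Sufficiency.* With $Q_0=\mathrm{diag}\{\lambda_\ell\}+\eta L$, we have $Q_0\otimes I\le Q\le\kappa Q_0\otimes I$. Passing to principal submatrices, inverses and diagonal blocks shows that each $P_i$ is positive definite with condition number at most $\kappa$.

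If $r<p_k$, the corresponding term in (18) has $r+1\le p_k$ such factors. If $r=p_k$, the path cannot be extended, so $j$ has no neighbor in $U_r$. Then $P_rH_j=(H_j+\eta L_{jj}I)^{-1}H_j$ is itself positive definite with condition number at most $\kappa$, and there are again $p_k$ factors. By Lemma 1, every term lies within angle $p_k\alpha$ of $\delta$. Hence $p_k\alpha\le\pi/2$ implies $\delta^\top\Delta_k\ge0$.

*Necessity.* Let $p=p_k$ satisfy $p\alpha>\pi/2$, and take a path $k=k_1,\dots,k_p=j$. Choose $\alpha'\le\alpha$ with $\pi/2<p\alpha'<\pi$. By Lemma 1, there are matrices of condition number at most $\kappa$ such that each successive factor in

$$v=H_{k_1}^{-1}\cdots H_{k_{p-1}}^{-1}H'\delta$$

turns the current vector by $\alpha'$, in the same sense in a fixed plane. Thus $\delta^\top v<0$.

Use quadratic costs with these Hessians, with $H_j=\epsilon^2H'$ and with identity Hessians off the path. Set $\eta a_{k\ell}=\epsilon$ on the path and, for now, zero on the other edges. Only one term of (18) remains.

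For $i<p$, the Schur complement $P_i^{-1}$ lies between $H_{k_i}$ and $H_{k_i}+2\epsilon I$. Also, $\epsilon^{-1}P_pH_j=(I+\epsilon H')^{-1}H'$. Hence $\epsilon^{-p}\Delta_k\to v$, and $\delta^\top\Delta_k<0$ for small $\epsilon$. By continuity, this remains true when the other edges receive small positive weights.

*Two tasks.* If all tasks equal $Ru$, so do all limit points. Any two-task configuration is reached from one of this kind by moving tasks one at a time by $\delta=-2Ru$. If $p_k\alpha\le\pi/2$, no move increases $u^\top w^o_{k,\eta}$, so this quantity stays at most $R$. By symmetry it is at least $-R$. If $p_k\alpha>\pi/2$, the construction above makes it exceed $R$ after one move. Solving for $\kappa$ gives (12). ∎

## Appendix E: Proof of Theorem 5

### A. Approximation by trees

Absorb $\eta$ into the weights. For $1\le j\le n$, put $m_j=n+3\kappa-j$ and $h_j=3/m_j\le1/\kappa$. The steps $h_j$ increase, so Appendix B gives

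$$\mathcal R(\mathcal F)\subseteq\Psi_{h_1}\circ\cdots\circ\Psi_{h_{n-1}}(\mathcal K_{1/\kappa}).$$

For quadratic costs the gradient steps are affine. The right side is therefore the closed convex hull of the points

$$x=T_1\circ\cdots\circ T_{n-1}(x'),\qquad T_j=\mathrm{id}-h_j\nabla f_j,\quad f_j\in\mathcal F,\quad x'\in\mathcal K_{1/\kappa}.\tag{19}$$

To approximate one such point, take a complete binary tree with levels $1,\dots,n$. Give level $j$ the cost $f_j$, with $f_n$ arbitrary. Give the edges between levels $j$ and $j+1$ the weight $1/h_j$. By symmetry, the agents at level $j$ share a limit point $w_j\in\mathcal R(\mathcal F)$.

Put $g_0=0$ and $g_j=(w_{j+1}-w_j)/h_j$. For $j<n$, equation (2) reads $2g_j-g_{j-1}=\nabla f_j(w_j)$, so $\|g_j\|\le G$ by induction. The points $z_j=w_j+h_jg_{j-1}$ satisfy $z_1=w_1$ and

$$z_{j+1}-z_j=h_j\nabla f_j(w_j)+(h_{j+1}-h_j)g_j.$$

Since $z_{j+1}-w_j=(h_j+h_{j+1})g_j$, it follows that $\|z_j-T_j(z_{j+1})\|=O(m_j^{-2})$. The Lipschitz constant of $T_j$ is at most $1-3/m_j\le(m_{j+1}/m_j)^3$. Therefore

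$$\|w_1-x\|\le\sum_{j<n}\Big(\frac{m_j}{m_1}\Big)^3O(m_j^{-2})+\Big(\frac{m_n}{m_1}\Big)^3O(1)=O(1/n).$$

By Carathéodory's theorem, every point of $\mathcal R(\mathcal F)$ is within $1/n$ of a convex combination $\sum_sr_sx_s$ of at most $M+1$ points (19). Join a new agent to the roots of $n^2$ copies of the tree for each $x_s$, using weights $r_s/n$.

All limit points remain in the bounded set $\mathcal R(\mathcal F)$. The optimality condition of each copy thus changes by $O(1/n)$, and by strong convexity so does its solution. Equation (2) then places the new agent within $O(1/n)$ of $\sum_sr_sx_s$. The tree has at most $(M+1)n^22^n+1$ agents, which proves (a).

By (5) and (7), the normalized quadratic costs with tasks $\pm Ru$ already generate $\mathcal R(\{\pm Ru\},\kappa)$. Hence (a) also gives the lower bound in (13).

### B. A bound for symmetric random walks

The next lemma follows from the sector inequality of [18], whose short derivation we include.

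**Lemma 2** (Time regularity). *Let $L$ be the Laplacian of an undirected weighted graph with $N$ vertices, and let $q=2+\log N$. If $\|g\|_\infty\le1$, then $\|\frac d{dt}e^{-tL}g\|_\infty\le3\sqrt q/t$ for all $t>0$.*

*Proof.* For complex $\zeta$, put $\Phi(\zeta)=|\zeta|^{q-2}\zeta$. At $\zeta\ne0$, write an increment as $d=(d_1+\mathrm id_2)\zeta/|\zeta|$. Then

$$d\;\overline{D\Phi(\zeta)d}=|\zeta|^{q-2}\left[(q-1)d_1^2+d_2^2+\mathrm i(q-2)d_1d_2\right].$$

This number lies in the convex sector $|\arg|\le\arcsin(1-2/q)$. Integrating along segments and summing over the edges shows that $\sum_k(Lx)_k\overline{\Phi(x_k)}$ lies in the same sector for every complex vector $x$.

If $|z-t|\le t/\sqrt q$, then $|\arg z|\le\arccos(1-2/q)$. Differentiation now shows that $s\mapsto\|e^{-szL}g\|_q^q$ is nonincreasing. Thus $\|e^{-zL}g\|_\infty\le N^{1/q}<3$ on this disc, and Cauchy's estimate completes the proof. ∎

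### C. Upper bound on the overshoot

Take $R=1$, and consider any network with at most $N$ agents. All constants below depend only on $\kappa$. By (5), we may write $\nabla J_\ell(w^o_{\ell,\eta})=H_\ell(w^o_{\ell,\eta}-w_\ell^o)$ with $I\le H_\ell\le\kappa I$.

*Step 1: representation of the deficit.* Let $X_t$ be the random walk with generator $-\eta L$ started at $k$. Let $\dot y=-H_{X_t}y$, with $y(0)=u$. This curve satisfies (8), and $\|y(t)\|\le e^{-t}$.

By (2), the generator of $(X_t,y(t))$ maps the function $y^\top w^o_{\ell,\eta}$ to $-y^\top H_\ell w_\ell^o$. Dynkin's formula gives

$$u^\top w^o_{k,\eta}=\mathbb E\int_0^\infty(-\dot y)^\top w^o_{X_t}\,dt\le\mathbb E\int_0^\infty|u^\top\dot y|\,dt.$$

In the notation of Appendix C, $W$ goes from $1+\omega$ to zero. By (17), the deficit $\mathcal D=1+\omega-u^\top w^o_{k,\eta}$ satisfies

$$\mathcal D\ge\mathbb E\int_0^\infty(A+B-|A|)\,dt,\tag{20}$$

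and the integrand is nonnegative.

*Step 2: a small deficit constrains the Hessians.* Put $\beta=\pi/4-\alpha/2$, so that $\sin^2\beta=1/(\kappa+1)$, and put $t_0=\beta/\kappa$. On $[0,t_0]$, the angle $\varphi=\angle(y,u)$ is at most $\kappa t\le\beta$. On this interval, therefore, $\varphi=\pi/2-\vartheta$, $A\ge0$ and $\rho\ge e^{-\beta}$. By (16) and (20),

$$\mathbb E\int_0^{t_0}s(t)\,dt\le C\mathcal D,\qquad s=-\frac{\dot\rho}\rho\sin\alpha-\dot\varphi\cos\alpha\ge0.\tag{21}$$

In the plane of $u$ and $y$, let $b(\xi)$ be the unit vector at angle $\xi$ from $u$, oriented so that $y=\rho\,b(\varphi)$. With $H=H_{X_t}$, we have almost everywhere

$$-\dot\rho/\rho=b(\varphi)^\top Hb(\varphi),\qquad-\dot\varphi=b(\varphi+\pi/2)^\top Hb(\varphi).$$

At almost every time with $y$ parallel to $u$, so is $\dot y$, and any plane through $u$ may be used. It follows that $s=b(\varphi+2\beta)^\top Hb(\varphi)$.

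Let $h_{11},h_{12},h_{22}$ be the entries of $H$ in the orthonormal pair $b(\varphi+\beta)$, $b(\varphi+\beta+\pi/2)$. Then

$$s=h_{11}\cos^2\beta-h_{22}\sin^2\beta=\frac{\kappa(h_{11}-1)+(\kappa-h_{22})}{\kappa+1}.$$

Both terms in the numerator are nonnegative, and $h_{12}^2\le(h_{11}-1)(h_{22}-1)$ because $H\ge I$. This $2\times2$ matrix is thus $\mathrm{diag}\{1,\kappa\}+O(\sqrt s)$. With $\Omega=(\kappa-1)\sin\beta\cos\beta$, we obtain

$$\dot\varphi=\Omega+O(\sqrt s),\qquad u^\top Hu=1+(\kappa-1)\sin^2(\varphi+\beta)+O(\sqrt s).$$

Define $\tau(t)=1+(\kappa-1)\sin^2(\Omega t+\beta)$. On $[0,t_0]$ the argument of the sine lies in $[\beta,2\beta]\subset(0,\pi/2)$, so $\dot\tau\ge c>0$. Integrate the relation for $\dot\varphi$, and use the Cauchy–Schwarz inequality and (21). This gives

$$\int_0^{t_0}V(t)\,dt\le C\mathcal D,\qquad V(t)=\mathbb E\left(u^\top H_{X_t}u-\tau(t)\right)^2.\tag{22}$$

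*Step 3: a lower bound on $V$.* Let $q=2+\log N$, $\epsilon=t_0/(6\sqrt q)$ and $t\in[t_0/2,3t_0/4]$. By Lemma 2 applied to $\eta L$, the laws of $X_t$ and $X_{t+\epsilon}$ are at $\ell_1$ distance at most one. Hence

$$\sum_\ell\min\{\mathbb P(X_t=\ell),\,\mathbb P(X_{t+\epsilon}=\ell)\}\ge\tfrac12.$$

Since $(x-a)^2+(x-b)^2\ge(a-b)^2/2$ for real numbers,

$$V(t)+V(t+\epsilon)\ge\tfrac14\left(\tau(t+\epsilon)-\tau(t)\right)^2\ge c/q.$$

Integrating over $t$ and using (22) gives $\mathcal D\ge c/\log N$. The same argument applies with $-u$ in place of $u$, which proves (13). ∎
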